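# Three Information Laws of Spectral Risk Preference Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian risk preference persuasion, a sender signals about a state, and a receiver then observes the state and revises her risk measure time-consistently. We study receivers with a bounded risk spectrum, finitely many states, and loss densities whose logarithms have bounded variation. For a regular spectrum, each nat that the signal carries about the loss raises the expected mean logarithmic Arrow–Pratt index of the revised preference by exactly one. Two further exact laws govern the best and the worst outcomes. Our main result is that there are no others. Let the sender's loss be any function of the revised preference alone. He fails to benefit from persuasion in every environment with piecewise constant densities if and only if that function is a nonnegative combination of the three information terms, up to a conserved quantity. No continuity is assumed. The same three terms govern repeated persuasion. For strictly ordered states and a spectrum with almost everywhere positive derivative, we find the exact almost sure exponent of the risk premium of every bounded nonconstant loss, under every history-dependent policy. Silence drives the receiver toward risk neutrality at the fastest possible exponential rate.

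## 1 Introduction

A decision-maker who wants her risk evaluations to remain consistent over time generally has to change her risk measure when she learns something. Liu [12] observed that this makes her risk attitude a target for information design. A sender first sends a signal about a state. The receiver then sees the state itself and revises her risk measure by the rule of Pflug and Pichler [15]. By then the signal has no predictive value. It has, however, fixed the benchmark against which the state counts as good or bad news, and so it shapes the revision.

Liu develops this model for one round and for the average value-at-risk (AV@R), gives a sufficient condition for the sender to benefit, and leaves dynamic policies open. Three questions lie behind the model. By how much does information move risk aversion? Which senders can exploit the effect? What becomes of a receiver who is persuaded again and again?

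We address these questions for spectral risk measures. Throughout, the spectrum is bounded, the state space is finite, and the logarithms of the loss densities have bounded variation. Our contributions are the following.

- **Exact laws.** For a regular spectrum, revision lowers the expected mean logarithmic Arrow–Pratt index by the mutual information between state and loss that the sender withholds. It also lowers the expected logarithmic risk tolerances at the two extreme outcomes by two relative entropies (Theorem 1). None of these amounts depends on the initial preference.
- **A complete converse.** Among all sender objectives that depend only on the revised preference, we determine those for which persuasion is useless in every environment with piecewise constant densities. Modulo conserved quantities, they are the nonnegative combinations of these three terms (Theorem 2). Every bounded objective that is not conserved can therefore be lowered by persuasion in some environment and raised in some environment, with at most five states.
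- **Dynamic persuasion.** Let the receiver carry her revised preference into a new, independent round. If the states are strictly ordered and her spectrum has almost everywhere positive derivative, the three terms determine the exponent of her risk premia under every policy (Theorem 3). This yields the policy with the fastest decay, and the policy with the slowest decay for a given number of signals. We apply the result to reinsurance.

### 1.1 Literature review

The signaling model is that of Kamenica and Gentzkow [11]. Anunrojwong et al. [4] and Chen [6] study receivers with a fixed nonlinear risk criterion. Yang and Yang [19] study dynamic design against non-Bayesian belief updating. Risk-revising agents come from Liu [12, 13]. The revision of a spectral measure is due to Pflug and Pichler [15], and Moghimi and Ku [14] express it through conditional distribution functions, as we do. The local index that we use belongs to Yaari's dual theory [18]; see also [7].

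The closest precedents for Theorem 2 are the characterizations of Shannon information by Jiao et al. [10] and Caplin et al. [5]. Both start from the Jensen gap of a convex function and impose a sufficiency or compression axiom. Here convexity and invariance are both derived from the sender's incentives. The invariance obtained covers only order-preserving maps, which is why two further solutions appear. The last step of our proof is a version of the fundamental equation of information [2].

Repeated revision turns out to obey the recursion of posterior matching in feedback communication, due to Horstein [9] and Shayevitz and Feder [16]. Shayevitz and Feder show, for a fixed channel under regularity conditions, that most of the posterior mass concentrates at any rate below the mutual information. We borrow their message point and their use of concave length functions. Related contraction results appear in [3, 17]. Theorem 3 needs more for two reasons. A risk premium depends also on the small remaining mass, which can change the exponent. Moreover, the sender changes the channel adaptively and can make it arbitrarily weak.

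### 1.2 Paper organization

Section 2 sets out the model. Section 3 gives the three laws and their converse, and Section 4 treats repeated persuasion. Section 5 contains the application, and Section 6 concludes. The proofs are in the appendices.

## 2 Framework

### 2.1 Losses, states, and signals

Let $\mathcal G$ be the set of absolutely continuous increasing bijections $G$ of $[0,1]$ such that $\log G'$ has bounded variation. Derivatives are taken right-continuous, and $G'(0)$ and $G'(1)$ are one-sided limits. Let $\mathcal G_0\subset\mathcal G$ consist of the piecewise linear maps with finitely many pieces. Both sets are convex, and both are groups under composition.

An *environment* consists of a finite state space $T$, a fully supported prior $\mu_0$, and a reference loss $Y\in[0,1]$. In state $t$ the loss has distribution function $F_t\in\mathcal G$ and density $f_t$. It is a *histogram environment* if every $F_t$ lies in $\mathcal G_0$. For a belief $\mu\in\Delta(T)$, write $F_\mu=\sum_t\mu(t)F_t$ and $f_\mu=F_\mu'$.

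The sender commits to a rule $\pi(s|t)$ with finitely many signals. Given $t$, the signal is independent of $Y$. The rule induces a distribution $\eta$ of posteriors with mean $\mu_0$, and every finitely supported distribution with this mean can be induced [11]. We call the uninformative rule *silence*.

### 2.2 Spectral preferences and their revision

A *spectrum* is a bounded nondecreasing function $\sigma:[0,1]\to[0,\infty)$ with integral one. Its risk measure [1] is
$$\rho_\sigma(X)=\int_0^1 q_X(u)\,\sigma(u)\,du,$$
where $q_X$ is the quantile function of the bounded loss $X$. The spectrum of $\text{AV@R}_\alpha$ is $(1-\alpha)^{-1}\mathbf 1_{[\alpha,1]}$.

We use only two properties of the decomposition in [12, 15].

**Definition 1.** Given a belief $\mu$, a *time-consistent revision* of $\rho_\sigma$ consists of weights $z_t\ge0$ and law-invariant coherent risk measures $\rho_t$ such that
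$$\sum_t\mu(t)\,z_t\,\rho_t(X|t)\le\rho_\sigma(X)$$
for every bounded, possibly state-dependent loss $X$, with equality for $X=Y$. The right side is evaluated under $\mu$.

For $G\in\mathcal G$, put
$$\sigma[G]=\frac{\sigma\circ G^{-1}}{\int_0^1\sigma\,dG},\qquad R_t^\mu=F_t\circ F_\mu^{-1}\in\mathcal G .$$

**Lemma 1.** *A time-consistent revision exists and is unique on the support of $\mu$. It is given by $z_t=\int\sigma\,dR_t^\mu$ and $\rho_t=\rho_{\sigma[R_t^\mu]}$.*

For $\text{AV@R}_\alpha$ the revised level is $R_t^\mu(\alpha)=1-(1-\alpha)z_t$, which is the rule in [12]. In general,
$$\sum_t\mu(t)R_t^\mu=\mathrm{id}. \tag{1}$$
Under full disclosure the realized map is the identity, so the preference does not change.

### 2.3 The sender's problem

The sender has a real-valued loss $\Phi$ that depends only on the revised spectrum. It may be a distance to a target preference, the price that the receiver would pay to insure a given risk, or a function of her choice from a fixed menu of risks. He minimizes $\mathbb E_\eta v(\mu)$, where
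$$v(\mu)=\sum_t\mu(t)\,\Phi\big(\sigma[R_t^\mu]\big).$$
He *benefits from persuasion* if some rule gives $\mathbb E_\eta v(\mu)<v(\mu_0)$.

If $G\mapsto\Phi(\sigma[G])$ is affine, then (1) gives $v\equiv\Phi(\sigma)$. We call such an objective *conserved*. The confidence level of an AV@R receiver is an example.

## 3 Preference persuasion in one round

### 3.1 The exact effect of a signal rule

Call $\sigma$ *regular* if it is absolutely continuous, $\sigma(0)>0$, and $\log\sigma'$ has bounded variation. Revision preserves regularity. The Arrow–Pratt index of a regular spectrum is $r_\sigma=\sigma'/\sigma$. A pointwise larger index gives a larger risk measure, and the exponential spectrum $\sigma(u)\propto e^{\lambda u}$ has $r_\sigma\equiv\lambda$. Define
$$A_*(\sigma)=\int_0^1\log r_\sigma(u)\,du,\qquad A_0(\sigma)=-\log r_\sigma(0),\qquad A_1(\sigma)=-\log r_\sigma(1).$$
Thus $A_*$ is mean logarithmic risk aversion, and $A_0$ and $A_1$ are the logarithmic risk tolerances at the best and the worst outcome.

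Below, $j$ ranges over $\{*,0,1\}$ and $i$ over the endpoints $\{0,1\}$. For $G\in\mathcal G$, let
$$K_*(G)=\int_0^1G'\log G',\qquad K_i(G)=-\log G'(i),$$
and put $I_j(\mu)=\sum_t\mu(t)K_j(R_t^\mu)$. A change of variables gives
$$I_*(\mu)=\sum_t\mu(t)\int f_t\log f_t-\int f_\mu\log f_\mu,\qquad I_i(\mu)=\log f_\mu(i)-\sum_t\mu(t)\log f_t(i). \tag{2}$$
So $I_*(\mu)$ is the mutual information between state and loss under $\mu$. Likewise, $I_i(\mu)$ is the relative entropy of $\mu$ with respect to its update on the extreme outcome $Y=i$. All three functions are continuous, concave, nonnegative, and zero at degenerate beliefs.

**Theorem 1.** *Let $\sigma$ be regular, and let $\tilde\sigma$ be the random revised spectrum. In every environment and under every signal rule,*
$$\mathbb E\,A_j(\tilde\sigma)=A_j(\sigma)-\mathbb E_\eta I_j(\mu),\qquad j\in\{*,0,1\}.$$
*In particular, with $I(\cdot\,;\cdot)$ denoting Shannon mutual information,*
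$$\mathbb E\,A_*(\tilde\sigma)=A_*(\sigma)-I(t;Y)+I(s;Y).$$

Withheld information thus moves risk aversion out of the body of the distribution and into its two extremes. By concavity, each $\mathbb E A_j(\tilde\sigma)$ is nondecreasing in the Blackwell informativeness of the signal.

### 3.2 Which senders can benefit?

Theorem 1 follows quickly once the indices have been found, and one might expect many indices to respond monotonically to information. The next theorem shows that these three generate all of them.

**Theorem 2.** *Let $\sigma$ be any spectrum and $\Phi$ any real-valued function of the revised spectrum. The following are equivalent.*

*(i) The sender does not benefit from persuasion in any histogram environment with at most five states.*

*(ii) In every histogram environment, his expected loss is nondecreasing in the Blackwell informativeness of the signal.*

*(iii) There are constants $c_*,c_0,c_1\ge0$ and an affine function $L$ on $\mathcal G_0$ such that*
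$$\Phi(\sigma[G])=L(G)-c_*K_*(G)-c_0K_0(G)-c_1K_1(G),\qquad G\in\mathcal G_0 .$$

*For regular $\sigma$, statement (iii) says that $\Phi-c_*A_*-c_0A_0-c_1A_1$ is conserved on $\mathcal G_0$. If $G\mapsto\Phi(\sigma[G])$ is continuous under uniform convergence of $G'$, the equivalence also holds for all environments, with $\mathcal G$ in place of $\mathcal G_0$.*

The key step compares a state with two states that average to it. Replacing the one by the two leaves the receiver's benchmark unchanged, so $v$ is affine in that direction. A convex function with such a direction must have the same slope along it everywhere. This turns the inequality in (i) into an identity, which we then solve.

**Corollary 1.** *Suppose that $G\mapsto\Phi(\sigma[G])$ is bounded and not affine on $\mathcal G_0$. Then there is a histogram environment with at most five states in which some signal makes $\mathbb E\Phi(\tilde\sigma)$ strictly smaller than under silence. There is also one in which some signal makes it strictly larger.*

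An affine function with finitely many values is constant. The corollary therefore applies whenever the sender cares about the receiver's choice from a fixed finite menu, provided that some revision in $\mathcal G_0$ changes his loss.

## 4 Dynamic preference persuasion

We now repeat the interaction in a fixed environment. In round $k$ the sender chooses a signal rule as a function of the public history. A state $t_k\sim\mu_0$ is drawn independently of the past. The receiver observes the signal, forms the posterior $\mu_k$, observes $t_k$, and revises the preference that she brought into the round. Starting from $\sigma$, her spectrum after $n$ rounds is
$$\sigma_n=\sigma[G_n],\qquad G_n=R_n\circ\cdots\circ R_1,\qquad R_k=R_{t_k}^{\mu_k}.$$
We measure her risk aversion by the premium
$$\Pi_n(X)=\rho_{\sigma_n}(X)-\mathbb EX$$
that she attaches to a loss $X$ with a fixed distribution.

**Definition 2.** An environment is *strictly ordered* if $|T|\ge2$ and, for all $t\neq\tau$, we have $F_t(y)\ne F_\tau(y)$ for every $y\in(0,1)$ and $f_t(i)\ne f_\tau(i)$ for $i=0,1$.

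This holds whenever the conditional distributions are distinct and have monotone likelihood ratios. In a strictly ordered environment, each $I_j$ vanishes only at degenerate beliefs.

**Theorem 3.** *Let the environment be strictly ordered, and let $\sigma$ have positive derivative almost everywhere. Under every policy, almost surely, every bounded nonconstant $X$ satisfies*
$$\log\Pi_n(X)=-\Gamma_n+o(n),\qquad 
\Gamma_n=\min_{\substack{0\le m\le n\\ i\in\{0,1\}}}\Big\{\sum_{k=1}^m I_*(\mu_k)+\sum_{k=m+1}^n I_i(\mu_k)\Big\}.$$

The formula describes two phases. A band of the original confidence levels that is still in the body of the distribution at time $m$ has been stretched at rate $I_*$. Once it leaves the body, it is squeezed toward an endpoint at rate $I_0$ or $I_1$. The premium is set by the exit time and the endpoint that leave the largest contribution.

**Corollary 2.** *Under the assumptions of Theorem 3, let $\gamma=\min_jI_j(\mu_0)>0$ and $g_n=-\frac1n\log\Pi_n(X)$. The following hold almost surely.*

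*(a) If the sender repeats a rule with posterior distribution $\eta$, then $g_n\to\min_j\mathbb E_\eta I_j(\mu)$. Every limit in $[0,\gamma]$ can be obtained in this way.*

*(b) Every policy satisfies $\limsup g_n\le\gamma$, and silence gives $g_n\to\gamma$.*

*(c) We have $g_n\to0$ if and only if $\frac1n\sum_{k\le n}\big(1-\max_t\mu_k(t)\big)\to0$.*

*(d) Suppose that each round allows at most $M<|T|$ signals. Then every policy satisfies*
$$\liminf g_n\ge\gamma_M:=\min_j\ \min_{\mathcal P}\ \sum_{B\in\mathcal P}\mu_0(B)\,I_j\big(\mu_0(\cdot|B)\big)>0,$$
*where $\mathcal P$ ranges over the partitions of $T$ into at most $M$ cells. Announcing the cell of one minimizing partition in every round gives $g_n\to\gamma_M$.*

The assumption on $\sigma$ cannot simply be dropped. For $\text{AV@R}_\alpha$ the level $G_n(\alpha)$ is a martingale by (1). Under silence, Lemma 3(b) in Appendix C forces its limit into $\{0,1\}$. This receiver therefore tends to the worst-case criterion with probability $\alpha$ and to risk neutrality with probability $1-\alpha$.

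## 5 Application

As in [12], let the sender be a risk-neutral reinsurer and the receiver an insurer. After the state $t_n$ is revealed, the insurer holds a loss $X$ with distribution $F_{t_n}$. The reinsurer offers to cover a part $X_c$ at a price $p$ of his choice. She accepts if $\rho_{\sigma_n}(X-X_c)+p\le\rho_{\sigma_n}(X)$. We take the gross loss as the reference loss for revision.

Since $\rho_{\sigma_n}(X-X_c)\ge\mathbb E[X-X_c]$, every accepted contract satisfies $p-\mathbb EX_c\le\Pi_n(X)$. Full cover at the price $\rho_{\sigma_n}(X)$ attains this bound. The reinsurer's largest expected profit in round $n$ is therefore $\Pi_n(X)$. As $X$ has one of finitely many distributions, Theorem 3 applies to this profit.

Under the assumptions of that theorem, withholding the state in a positive fraction of the rounds makes the profit vanish exponentially. So does every rating system with fewer grades than states, however it is adapted over time. Full disclosure keeps the insurer's preference fixed, and with it the profit available in each state.

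Each of the three terms can determine the rate. Take two equally likely states whose densities are constant on each half of $[0,1]$. Formula (2) gives the following rounded values under silence.

| Probabilities of the upper half | $I_*$ | $I_0$ | $I_1$ | Decay rate |
|---|---|---|---|---|
| $0.25,\ 0.75$ | 0.1308 | 0.1438 | 0.1438 | $I_*$ |
| $0.10,\ 0.30$ | 0.0324 | 0.0079 | 0.1438 | $I_0$ |
| $0.70,\ 0.90$ | 0.0324 | 0.1438 | 0.0079 | $I_1$ |

In the second row, where large losses are uncommon, mutual information alone would overstate the rate by a factor of about four.

## 6 Conclusion

For the spectral receivers and environments considered here, three information quantities describe the effect of persuasion. They give exact laws for regular spectra, and they generate all preference objectives that respond monotonically to information. Under the assumptions of Theorem 3, they also determine long-run risk premia.

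Our results do not cover non-spectral risk measures, and Theorem 2 does not cover objectives that depend directly on the state. We have also assumed bounded likelihood ratios, which admits truncated exponential losses but not the untruncated ones of [12].

## Appendix A. Proof from Section 2

**Proof of Lemma 1.** Write $\sigma_t=\sigma[R_t^\mu]$, $z_t=\int\sigma\,dR_t^\mu>0$ and $Z=\sigma(F_\mu(Y))$. In state $t$, the variable $F_t(Y)$ is uniform and $Z=z_t\sigma_t(F_t(Y))$. Hence, if $X$ is a bounded nondecreasing function of $Y$,
$$\rho_\sigma(X)=\mathbb E[XZ]=\sum_t\mu(t)z_t\rho_{\sigma_t}(X|t). \tag{3}$$

For an arbitrary $X$, choose $V$ to be uniform and comonotone with $X$ in each state. The variable equal to $z_t\sigma_t(V)$ in state $t$ has the same law as $Z$. The Hardy–Littlewood rearrangement inequality then gives $\sum_t\mu(t)z_t\rho_{\sigma_t}(X|t)\le\rho_\sigma(X)$. This proves existence.

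Now let $(\tilde z_t,\rho_t)$ be any time-consistent revision, and put $\tilde\rho(X)=\sum_t\mu(t)\tilde z_t\rho_t(X|t)$. For $\varepsilon>0$, let $U_\varepsilon$ be uniform and comonotone with $Y-\varepsilon X$. By sublinearity and the rearrangement inequality,
$$\rho_\sigma(Y)=\tilde\rho(Y)\le\rho_\sigma(Y-\varepsilon X)+\varepsilon\tilde\rho(X)\le\rho_\sigma(Y)-\varepsilon\,\mathbb E[X\sigma(U_\varepsilon)]+\varepsilon\tilde\rho(X).$$
The variable $U_\varepsilon$ lies between $F_\mu(Y-2\varepsilon\|X\|_\infty)$ and $F_\mu(Y+2\varepsilon\|X\|_\infty)$. Since $\sigma$ is bounded and almost everywhere continuous, letting $\varepsilon\to0$ gives $\tilde\rho(X)\ge\mathbb E[XZ]$.

Let $\mu(t)>0$. Taking $X=\pm\mathbf 1_{\{t\}}$ shows that $\tilde z_t=z_t$. Taking $X=q(F_t(Y))\mathbf 1_{\{t\}}$ for an arbitrary bounded quantile function $q$ shows that $\rho_t\ge\rho_{\sigma_t}$.

Finally, take $X=q(F_t(Y))$ in all states. By (3) and $\tilde\rho\le\rho_\sigma$, none of the inequalities $\rho_\tau(X|\tau)\ge\rho_{\sigma_\tau}(X|\tau)$ with $\mu(\tau)>0$ is strict. As $X$ has quantile function $q$ in state $t$, we get $\rho_t=\rho_{\sigma_t}$. ∎

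## Appendix B. Proofs from Section 3

**Proof of Theorem 1.** The normalizing constant does not affect the index, so $r_{\sigma[G]}(G(u))=r_\sigma(u)/G'(u)$. Therefore
$$A_*(\sigma[G])=\int\log r_\sigma\,dG-K_*(G),\qquad A_i(\sigma[G])=A_i(\sigma)-K_i(G). \tag{4}$$
Put $G=R_t^\mu$, average over $t$ using (1), and then average over $\mu$. For the last assertion, note that $\mathbb E_\eta I_*(\mu)=I(t;Y|s)=I(t;Y)-I(s;Y)$, because $s$ and $Y$ are independent given $t$. ∎

The proof of Theorem 2 uses the following lemma twice. Partial derivatives of continuous functions are taken in the sense of distributions.

**Lemma 2.** *Let $\chi$ be continuous on $(0,\infty)^2$ and homogeneous of degree $d$. Suppose that $\chi(x+y,z)-\chi(x,y+z)$ is the sum of a continuous function of $(x,y)$ and a continuous function of $(y,z)$. Then $\partial_1\partial_2\chi(x,y)=C(x+y)^{d-2}$ for some constant $C$.*

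**Proof.** Let $\xi=\partial_1\partial_2\chi$. Applying $\partial_x\partial_z$ to the hypothesis gives $\xi(x+y,z)=\xi(x,y+z)$. The operator $\partial_x-\partial_y$ annihilates the left side, so $(\partial_1-\partial_2)\xi=0$. Also, $\xi$ is homogeneous of degree $d-2$. Hence $(x+y)^{2-d}\xi$ is annihilated by both $\partial_1-\partial_2$ and $x\partial_1+y\partial_2$. These vector fields span the plane at every point of the quadrant, so it is constant. ∎

**Proof of Theorem 2.** Under (iii), equation (1) gives
$$v(\mu)=\Phi(\sigma)-\sum_jc_jI_j(\mu). \tag{5}$$
This function is convex, so (ii) follows from Jensen's inequality. Clearly (ii) implies (i).

Assume (i), and put $\Psi(G)=-\Phi(\sigma[G])$. Any fully supported belief can serve as the prior, and any splitting of it into two beliefs can be induced. So, for any five elements $F_t$ of $\mathcal G_0$,
$$\mu\mapsto\sum_t\mu(t)\Psi(F_t\circ F_\mu^{-1})\quad\text{is concave on the interior of the simplex.} \tag{6}$$

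*Step 1: the Jensen gap does not depend on the benchmark.* Fix $P,Q\in\mathcal G_0$ and $\lambda\in(0,1)$, and let $\bar P=\lambda P+(1-\lambda)Q$. For $F\in\mathcal G_0$, define
$$\Delta(F)=\lambda\Psi(P\circ F^{-1})+(1-\lambda)\Psi(Q\circ F^{-1})-\Psi(\bar P\circ F^{-1}).$$
We show that $\Delta$ is constant.

Any two elements of $\mathcal G_0$ lie in the interior of a segment $F^\tau=(1-\tau)F^0+\tau F^1$, $0\le\tau\le1$, contained in $\mathcal G_0$. For small $w>0$, the maps $B^\tau=(F^\tau-w\bar P)/(1-w)$ also belong to $\mathcal G_0$. Consider five states with distribution functions $P,Q,\bar P,B^0,B^1$, and the beliefs
$$\big(a\lambda,\ a(1-\lambda),\ w-a,\ (1-w)(1-\tau),\ (1-w)\tau\big),\qquad 0<a<w,\quad 0<\tau<1.$$
These beliefs are affine in $(a,\tau)$, and their mixture distribution is $F^\tau$. By (6), a function of the form $a\Delta(F^\tau)+E(\tau)$ is concave on this open rectangle. In particular, it is continuous.

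Mollify it in $\tau$. The result is smooth and concave, and the $(a,a)$ entry of its Hessian is zero. The $(a,\tau)$ entry must therefore vanish too. So every mollification of $\tau\mapsto\Delta(F^\tau)$ is constant, and hence $\Delta$ is constant.

The equality $\Delta(F)=\Delta(\mathrm{id})$, valid for all $P,Q,\lambda$, means that
$$G\mapsto\Psi(G\circ F^{-1})-\Psi(G)\quad\text{is affine for every }F\in\mathcal G_0. \tag{7}$$
Next, apply (i) to full disclosure in the environment with states $P,Q$ and prior $(\lambda,1-\lambda)$. This gives $\Delta(\bar P)\ge0$. Hence $\Delta(\mathrm{id})\ge0$, and $\Psi$ is convex.

*Step 2: a formula for merging two cells.* For $p\in(0,\infty)^n$, let $|p|$ be the sum of its coordinates. Let $G_p$ be linear on each of $n$ equal cells, with successive increments $p_1/|p|,\dots,p_n/|p|$. Put $H(p)=|p|\Psi(G_p)$. For each $n$, this function is homogeneous of degree one and convex, hence continuous.

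Splitting one coordinate into two adjacent coordinates in fixed proportions changes $H$ by a linear function of $p$. Indeed, cut the corresponding cell in those proportions, and let $F$ map the resulting $n+1$ cells linearly onto equal cells. The split vector represents $G_p\circ F^{-1}$, and $F$ does not depend on $p$. So (7) applies.

Let $a$ and $b$ be positive vectors of lengths $k,l\ge0$, and fix $\theta\in(0,1)$. By the splitting property,
$$H\big(a,\theta m,(1-\theta)m,b\big)-H\big(a,\tfrac m2,\tfrac m2,b\big) \tag{8}$$
is linear in $(a,m,b)$. Its coefficients are continuous in $\theta$.

Now split a coordinate of $a$ or $b$ in fixed proportions. This adds the same linear function to both terms of (8), evaluated at their respective arguments. So (8) changes only by a multiple of $m$. Since the proportions are arbitrary, both new coordinates inherit the coefficient of the old one, and the other coordinates of $a$ and $b$ keep theirs. By induction, all coordinates of $a$ have the same coefficient, which depends only on $\theta$ and on whether $b$ is empty. The same holds with $a$ and $b$ exchanged.

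The second term of (8) differs from $H(a,m,b)$ by a linear function. For $k,l\ge1$ we thus obtain
$$H(a,x,y,b)=H(a,x+y,b)+|a|\,\beta^-(x,y)+|b|\,\beta^+(x,y)+\kappa_{k,l}(x,y)+\lambda_{k,l}(a,b). \tag{9}$$
Here $\lambda_{k,l}$ is linear and $\kappa_{k,l}$ is continuous. The functions $\beta^\pm$ are continuous, homogeneous of degree zero, and independent of $k$ and $l$. For $k=0$ and $l\ge1$, the formula holds with another such function $\beta^0$ in place of $\beta^+$. For $l=0$ and $k\ge1$, it holds with a function $\beta^1$ in place of $\beta^-$.

*Step 3: the functions $\beta^\pm$ are constant.* Take scalars $a,b$, and merge the three middle coordinates of $(a,x,y,z,b)$ in the two possible orders. Comparing the coefficients of $a$, and then of $b$, shows that both $\beta=\beta^-$ and $\beta=\beta^+$ satisfy
$$\beta(x,y)+\beta(x+y,z)-\beta(y,z)-\beta(x,y+z)=\text{const}. \tag{10}$$
By Lemma 2 with $d=0$, the function $\beta(x,y)+C\log(x+y)$ has zero mixed derivative for some $C$. So it equals $f(x)+g(y)$. Homogeneity gives $xf'(x)+yg'(y)=C$, so both summands are constant. Therefore
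$$\beta(x,y)=C_1\log\frac{x}{x+y}+C_2\log\frac{y}{x+y}+\text{const}.$$
The left side of (10) then equals $-C_1\log\frac y{y+z}+C_2\log\frac y{x+y}$. This is constant only if $C_1=C_2=0$.

*Step 4: the endpoint terms.* Merge the first three coordinates of $(x,y,z,b)$ in both orders, and compare the coefficients of $b$. Since $\beta^+$ is constant,
$$\beta^0(x,y)+\beta^0(x+y,z)=\beta^0(x,y+z)+\text{const}.$$
Regard $\beta^0$ as a function of $\theta=x/(x+y)$. The equation reads $\beta^0(\theta)+\beta^0(\theta')=\beta^0(\theta\theta')+\text{const}$ for all $\theta,\theta'\in(0,1)$. By continuity, $\beta^0=-c_0\log\theta+\text{const}$ for some real $c_0$. Symmetrically, $\beta^1=-c_1\log(1-\theta)+\text{const}$.

Each $K_j$ satisfies (7), by the chain rule. Up to linear terms, the functions $H$ associated with $K_0$, $K_1$ and $K_*$ are
$$-|p|\log\frac{p_1}{|p|},\qquad-|p|\log\frac{p_n}{|p|},\qquad\sum_kp_k\log p_k-|p|\log|p|.$$
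Let $\hat H$ be the function associated with $\Psi-c_0K_0-c_1K_1$. It satisfies (9) with all four functions $\beta$ constant. In other words, merging two adjacent coordinates changes $\hat H$ by a continuous function of those two coordinates plus a linear function.

*Step 5: the Shannon term.* Repeated merging gives, for $1\le k<n$,
$$\hat H(p)=\hat H(p_1+\dots+p_k,\ p_{k+1}+\dots+p_n)+f(p_1,\dots,p_k)+g(p_{k+1},\dots,p_n), \tag{11}$$
with continuous $f$ and $g$ depending on $k$ and $n$. Take $n=3$ and compare $k=1$ with $k=2$. Lemma 2 with $d=1$ yields $\partial_1\partial_2\hat H(x,y)=-c_*/(x+y)$ for some real $c_*$. By (11), all mixed second derivatives of $\hat H$ equal $-c_*/|p|$, in every dimension.

The function $H$ associated with $\Psi-\sum_jc_jK_j$ therefore has vanishing mixed second derivatives. Euler's identity $\sum_lp_l\,\partial_l\partial_kH=0$ shows that its pure second derivatives vanish too. So it is linear.

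Any two elements of $\mathcal G_0$ are linear on the cells of a common partition. By (7), passing from that partition to equal cells adds only an affine function. Hence $\Psi-\sum_jc_jK_j$ is affine on $\mathcal G_0$.

*Step 6: signs.* Recall that $\Psi$ is convex, and restrict it to probability vectors of length four. Its second derivative in the direction $(0,1,-1,0)$ is $c_*(1/p_2+1/p_3)$, so $c_*\ge0$. In the direction $(1,-1,0,0)$ it is $c_0/p_1^2+c_*(1/p_1+1/p_2)$. Letting $p_1\to0$ gives $c_0\ge0$, and similarly $c_1\ge0$. This proves (iii).

The statement for regular $\sigma$ follows from (4). For the last statement, note that every $G\in\mathcal G$ can be approximated by elements of $\mathcal G_0$ with uniform convergence of the derivatives, and that each $K_j$ is continuous along such sequences. Under the continuity assumption, $\Psi-\sum_jc_jK_j$ is therefore affine on $\mathcal G$, and (5) holds in every environment. ∎

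**Proof of Corollary 1.** If the first assertion fails, Theorem 2 gives (iii), so (5) holds in every histogram environment. Take $N\ge2$ equally likely states. Let state $t$ put probability $1-\varepsilon$ on the $t$th of $N$ equal cells and spread the rest evenly. As $\varepsilon\to0$, we have $I_*(\mu_0)\to\log N$ and $I_i(\mu_0)\to\infty$. Since $v$ is bounded uniformly over these environments and $N$ is arbitrary, all $c_j$ vanish. The objective is then affine, a contradiction. For the second assertion, apply the first to $-\Phi$. ∎

## Appendix C. Proofs from Section 4

The environment is strictly ordered throughout this appendix. Constants $C,c,c',c''>0$ depend only on the environment, and $C$ may change from line to line. Put $\psi(x)=x(1-x)$ and $\varphi=\sqrt\psi$.

**Lemma 3.** *(a) For $R=R_t^\mu$, we have $1/C\le R'\le C$, and the total variation of $\log R'$ is at most $C(1-\mu(t))$. Moreover, $\log R'(x)\to\log R'(i)$ as $x\to i\in\{0,1\}$, uniformly in $\mu$ and $t$.*

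*(b) There is $c>0$ such that, for all $\mu$ and $x$,*
$$\sum_t\mu(t)\,e^{c(1-\mu(t))}\,\varphi\big(R_t^\mu(x)\big)\le\varphi(x).$$

**Proof.** We have $1/R'(F_\mu(y))=\sum_\tau\mu(\tau)f_\tau(y)/f_t(y)$. Each ratio has bounded variation and is bounded away from zero and infinity. The term $\tau=t$ is constant. Since the maps $F_\mu$ are uniformly bi-Lipschitz, (a) follows.

For (b), let $x\in(0,1)$, $y=F_\mu^{-1}(x)$ and $\bar w=\sum_t\mu(t)(1-\mu(t))$. Strict ordering gives $|F_t(y)-F_\tau(y)|\ge c'\psi(x)$ for $t\ne\tau$. Under $\mu$, the variable $R_t^\mu(x)=F_t(y)$ therefore has mean $x$ and variance at least $\frac12c'^2\,\bar w\,\psi(x)^2$.

By (a), $\psi\le C\psi(x)$ on the interval between $x$ and $R_t^\mu(x)$. As $\varphi''=-\frac14\psi^{-3/2}$, Taylor's formula gives
$$\sum_t\mu(t)\varphi(R_t^\mu(x))\le(1-c''\bar w)\varphi(x).$$
For $c,w\in[0,1]$ we have $e^{cw}\le1+2cw$. Inserting the exponential factor thus adds at most $2cC\bar w\varphi(x)$. Choosing $c$ small proves (b). ∎

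**Proof of Theorem 3.** Let $\mathcal F_n$ be the history through round $n$. Given $\mathcal F_{n-1}$ and the signal of round $n$, the state $t_n$ has law $\mu_n$. Put $G_0=\mathrm{id}$ and
$$G_{m,n}=R_n\circ\dots\circ R_{m+1},\qquad w_k=1-\mu_k(t_k),\qquad W_{m,n}=\sum_{m<k\le n}w_k,$$
$$S_n^j=\sum_{k=1}^nI_j(\mu_k),\qquad\Lambda_n=\log(G_n^{-1})',\qquad h_n=\int_0^1\Lambda_n,\qquad D_n=\int_0^1\psi(G_n(u))\,du.$$
We first find the exponent of $D_n$, and then compare $D_n$ with the premium.

*Step 1: a distortion bound.* We show that there is an almost surely finite $\Theta\ge1$ such that
$$|\Lambda_n(x)-h_n|\le C\log\frac{\Theta n}{\psi(x)}\qquad\text{for all }n\ge1,\ x\in(0,1). \tag{12}$$

Let $\ell_k=\log(R_k^{-1})'$, and let $\nu_k$ be its total variation measure on $(0,1)$. By Lemma 3(a), $\nu_k$ has mass at most $Cw_k$. By Lemma 3(b),
$$N_{k,n}=e^{cW_{k,n}}\int\varphi(G_{k,n}(u))\,\nu_k(du),\qquad n\ge k,$$
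is a nonnegative supermartingale with $N_{k,k}\le C$. The maximal inequality shows that $\sup_nN_{k,n}$ is almost surely finite and exceeds $k^2$ with probability at most $C/k^2$. By the Borel–Cantelli lemma, there is an almost surely finite $\Theta\ge1$ with $N_{k,n}\le\Theta k^2$ for all $n\ge k\ge1$.

The chain rule gives $\Lambda_n=\sum_{k\le n}\ell_k\circ G_{k,n}^{-1}$. On the interval between $x$ and $1/2$ we have $\varphi\ge\varphi(x)$. By Markov's inequality,
$$|\Lambda_n(x)-\Lambda_n(\tfrac12)|\le\sum_{k\le n}\nu_k\{\varphi\circ G_{k,n}\ge\varphi(x)\}\le\sum_{k\le n}\min\Big\{Cw_k,\ \frac{\Theta n^2e^{-cW_{k,n}}}{\varphi(x)}\Big\}.$$
Let $b=c^{-1}\log(\Theta n^3/\varphi(x))$. The terms with $W_{k,n}>b$ sum to at most one. The remaining indices form a final segment of $\{1,\dots,n\}$, on which $\sum w_k\le b+1$. So $|\Lambda_n(x)-\Lambda_n(1/2)|\le C\log(\Theta n/\psi(x))$. Integrating over $x$ bounds $|h_n-\Lambda_n(1/2)|$, and (12) follows.

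*Step 2: laws of large numbers.* We have $\Lambda_n=\ell_n+\Lambda_{n-1}\circ R_n^{-1}$ and $\int\ell_n=-K_*(R_n)$. Hence
$$h_n-h_{n-1}=-K_*(R_n)+\int_0^1(\Lambda_{n-1}-h_{n-1})(R_n'-1).$$
By (1), the variables $\xi_n=h_n-h_{n-1}+I_*(\mu_n)$ are martingale differences. Each is bounded, and
$$|\xi_n|\le C\Big(1+\int_0^1|\Lambda_{n-1}-h_{n-1}|\Big).$$
The right side is $\mathcal F_{n-1}$-measurable, and it is $O(\log n)$ almost surely by (12). Thus $\sum_nn^{-2}\,\mathbb E[\xi_n^2|\mathcal F_{n-1}]<\infty$ almost surely. Under this condition, the martingale strong law [8, Theorem 2.18] gives $\sum_{k\le n}\xi_k=o(n)$.

The same law applies to the uniformly bounded differences $K_i(R_k)-I_i(\mu_k)$. Therefore, almost surely,
$$\max_{m\le n}|h_m+S_m^*|=o(n),\qquad\max_{m\le n}\Big|\sum_{k\le m}K_i(R_k)-S_m^i\Big|=o(n). \tag{13}$$

*Step 3: the exponent of $D_n$.* Work on the event where (12) and (13) hold, and fix $\varepsilon\in(0,1)$. By Lemma 3(a), we can choose $\delta\in(0,1/2)$ with two properties. First, $|\log R'(x)+K_i(R)|\le\varepsilon$ whenever $R=R_t^\mu$ and $|x-i|\le\delta$. Second, no such $R$ maps a point within $\delta$ of one endpoint to a point within $\delta$ of the other.

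The first property and (13) give the following for all large $n$. If $m\le l\le n$, $x\in(0,1)$, and $|G_{m,k}(x)-i|\le\delta$ for $m\le k<l$, then
$$\Big|\log\frac{|G_{m,l}(x)-i|}{|x-i|}+S_l^i-S_m^i\Big|\le2\varepsilon n. \tag{14}$$

For the upper bound, let $m(u)$ be the last $m\le n$ with $G_m(u)\in[\delta,1-\delta]$, and put $m(u)=0$ if there is none. After time $m=m(u)$, the orbit stays within $\delta$ of a single endpoint $i$. Applying (14) from time $m+1$, and using that $I_i$ is bounded, gives
$$\psi(G_n(u))\le C\max_i\exp\big(-(S_n^i-S_m^i)+2\varepsilon n\big).$$
This bound is trivial when $m=n$.

For $m\ge1$, the set $\{u:m(u)=m\}$ has measure at most $\int_\delta^{1-\delta}e^{\Lambda_m}$. By (12) and (13), this is at most $\exp(-S_m^*+\varepsilon n)$ for large $n$, uniformly in $m\le n$. The latter bound is trivial for $m=0$. Summing over $m$ yields
$$D_n\le C(n+1)\exp(-\Gamma_n+3\varepsilon n).$$

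For the lower bound, choose $m$ and $i$ attaining $\Gamma_n$. Let $E$ be the interval of points $x\in(0,1)$ with $\frac12e^{-3\varepsilon n}\le|x-i|\le e^{-3\varepsilon n}$. Take $n$ so large that $e^{-\varepsilon n}\le\delta$. Since $S^i$ is nondecreasing, (14) and induction on $l$ show that $|G_{m,l}(x)-i|\le e^{-\varepsilon n}$ for all $x\in E$ and $m\le l\le n$. A further use of (14) gives
$$\psi(G_{m,n}(x))\ge\tfrac14\exp\big(-(S_n^i-S_m^i)-5\varepsilon n\big),\qquad x\in E.$$
By (12) and (13), $\Lambda_m\ge-S_m^*-C\varepsilon n$ on $E$ for large $n$. Changing variables,
$$D_n=\int_0^1\psi(G_{m,n}(x))\,e^{\Lambda_m(x)}\,dx\ge\exp(-\Gamma_n-C\varepsilon n)$$
for large $n$. As $\varepsilon$ is arbitrary,
$$\log D_n=-\Gamma_n+o(n). \tag{15}$$

*Step 4: from $D_n$ to the premium.* Let $k_X(x)=\int_x^1(q_X(u)-\mathbb EX)\,du$. This function is concave and Lipschitz, and it vanishes at both endpoints. It is not identically zero, because $X$ is nonconstant. Hence $k_X/\psi$ is bounded away from zero and infinity. Integration by parts gives
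$$\Pi_n(X)=\frac1{z_n}\int_{(0,1)}k_X(G_n(u))\,d\sigma(u),\qquad z_n=\int\sigma\,dG_n.$$
By (15), it now suffices to show that, almost surely,
$$\log z_n=O(1),\qquad\log\int\psi(G_n)\,d\sigma=\log D_n+O(\log n). \tag{16}$$

By (1), the probability measures $dG_n$ on $[0,1]$ form a martingale. They converge weakly almost surely, and $dG_n$ is the conditional mean of the limit given $\mathcal F_n$. Enlarge the probability space by a variable $U$ drawn from the limit measure, conditionally on the whole history. Then $G_n$ is the conditional distribution function of $U$ given $\mathcal F_n$. In particular, $U$ and every $G_n(U)$ are uniform.

We have $z_n=\mathbb E[\sigma(U)|\mathcal F_n]$. This converges to $\mathbb E[\sigma(U)|\mathcal F_\infty]$, which is positive because $\sigma(U)>0$ almost surely. This proves the first part of (16).

By the Borel–Cantelli lemma, $n^{-2}\le G_n(U)\le1-n^{-2}$ for all large $n$. For a bounded nondecreasing $f$ that is continuous at $U$, Fubini's theorem gives
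$$\int|f(u)-f(U)|\,dG_n(u)=\int_{(0,U)}G_n\,df+\int_{(U,1)}(1-G_n)\,df.$$
For large $n$, the right side lies between $\int\psi(G_n)\,df$ and $n^2\int\psi(G_n)\,df$.

Almost surely, $\sigma$ has a finite positive derivative at $U$. Since $\sigma$ is bounded and monotone, $|\sigma(u)-\sigma(U)|/|u-U|$ is then bounded away from zero and infinity over all $u\ne U$. Comparing the cases $f=\sigma$ and $f=\mathrm{id}$ proves the second part of (16). None of the exceptional null sets depends on $X$. ∎

**Proof of Corollary 2.** The martingale strong law gives, for each $j$,
$$\max_{m\le n}\Big|S_m^j-\sum_{k\le m}\mathbb E[I_j(\mu_k)|\mathcal F_{k-1}]\Big|=o(n). \tag{17}$$

(a) Under a repeated rule, the conditional means in (17) equal $\mathbb E_\eta I_j$. Up to $o(n)$, the expression minimized in $\Gamma_n$ is then affine in $m$. So $\Gamma_n/n\to\min_j\mathbb E_\eta I_j$. A rule that is silent with probability $\lambda$, independently of the state, and otherwise discloses the state gives the limit $\lambda\gamma$.

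(b) Taking $m=0$ and $m=n$ shows that $\Gamma_n\le\min_jS_n^j$. By concavity, each conditional mean in (17) is at most $I_j(\mu_0)$. The claim about silence is a case of (a).

(c) We have $\sum_{k\le n}\min_jI_j(\mu_k)\le\Gamma_n\le S_n^*$. The functions $\min_jI_j$, $I_*$ and $1-\max_t\mu(t)$ are continuous and nonnegative on the compact simplex, and they have the same zero set. Along any sequence of beliefs, their Cesàro averages therefore tend to zero together or not at all.

(d) Extend $I_j$ homogeneously of degree one to $[0,\infty)^T$. The extension is concave, and
$$\mathbb E_\eta I_j=\sum_sI_j\big((\pi(s|t)\mu_0(t))_{t\in T}\big).$$
This is a concave function of the stochastic matrix $\pi$. Its minimum over rules with $M$ signals is attained at a deterministic rule, that is, at a partition. So every conditional mean in (17) is at least $\gamma_M$, and $\Gamma_n\ge n\gamma_M-o(n)$. By (a), a minimizing partition attains the bound. Finally, $\gamma_M>0$ because every admissible partition has a cell with at least two states. ∎
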